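# Two-Factor Distribution Learning from Corrupted Samples: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal approximation factor for learning distributions in total variation is 2. It is reached by estimators that recover a distribution from $\eta$-contaminated samples with error essentially $\eta$. For a class of $M$ distributions, $n$ samples, and contamination fixed before sampling, the excess over $\eta$ is known to be $O(\sqrt{\log M/n})$. We show that the rate changes when an adversary first inspects the sample and then replaces an $\eta$ fraction of it. The worst-case excess is then $\Theta((\eta\log M/n)^{1/3})$ whenever $\eta\le1/3$ and $n\eta^2/\log M$ lies between a constant and $\sqrt M$. In this range, error $\eta+\epsilon$ takes $\Theta(\eta\log M/\epsilon^3)$ samples instead of $O(\log M/\epsilon^2)$. A polynomial gap appears even for Gaussians with identity covariance. We also determine the exponent of $1/\alpha$ in the variance term of $(2+\alpha)$-factor estimators with near-optimal tolerance to such corruption. It is at most $1/2$ for every class of finite VC dimension, exactly $1/2$ for high-dimensional three-bin histograms, and $0$ for univariate piecewise polynomials.

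## 1 Introduction

A distribution estimator faces two kinds of imperfection: the distribution may lie outside the model, and some samples may have been altered. Both have been studied for decades (Huber, 1964; Yatracos, 1985; Devroye & Lugosi, 2001).

Let $X^n=X_1,\ldots,X_n$ be independent samples from an unknown distribution $f$. We measure error by $\mathrm{TV}(f,g)=\sup_S|f(S)-g(S)|$, which is half the $\ell_1$ distance. For a class $\mathcal C$ of densities, let $\mathrm{TV}(f,\mathcal C)=\inf_{q\in\mathcal C}\mathrm{TV}(f,q)$. Let $\mathrm{VC}(\mathcal C)$ be the VC dimension of the *Yatracos sets* $\{x:q(x)>q'(x)\}$, for $q,q'\in\mathcal C$.

The estimator of Yatracos (1985) has error $3\,\mathrm{TV}(f,\mathcal C)+O(\sqrt{\mathrm{VC}(\mathcal C)/n})$. The factor 3 can be lowered to 2 for finite classes (Bousquet et al., 2019), and in general no further (Chan et al., 2014). For the class $\mathcal P_{t,d}$ of $t$-piece degree-$d$ polynomial densities, the TURF algorithm of Hao et al. (2022) achieves
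$$(2+\alpha)\,\mathrm{TV}(f,\mathcal P_{t,d})+O\Big(\alpha^{-3/2}\sqrt{t(d+1)/n}\Big).$$
For a single piece they improve the exponent $3/2$ to $1/2$. They motivate small factors by robustness to contamination, and ask for the exact exponent in different classes.

The link between factor 2 and contamination is the inequality
$$\mathrm{TV}(f^{\rm est},q)\le \mathrm{TV}(f,q)+\epsilon,\qquad q\in\mathcal C.\tag{1}$$
If $q$ is the best approximation of $f$, the triangle inequality turns (1) into factor 2. If $q$ is the truth and $f$ is a contaminated version at distance $\eta$, then (1) recovers $q$ to within $\eta+\epsilon$, where Yatracos's estimator guarantees $2\eta+\epsilon$.

**Example 1.** Let $\mathrm{TV}(q,q')=2\eta$. The midpoint $(q+q')/2$ is within $\eta$ of both, and every estimate is at distance at least $\eta$ from one of them. Hence the coefficient 1 of $\eta$ is optimal.

Contamination has two standard models. An *oblivious* adversary replaces the distribution by one within distance $\eta$ before sampling. An *adaptive* adversary sees $X^n$ and replaces it by an *$\eta$-corruption*, a sequence $Y^n$ that differs from $X^n$ in at most $\eta n$ positions. The latter model is also called strong contamination.

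Define the *excess risk* $\mathcal E_n(\mathcal C,\eta)$ as the infimum of all $\epsilon>0$ for which some estimator has error at most $\eta+\epsilon$ with probability at least $2/3$, for every $q\in\mathcal C$ and every adaptive adversary. Define $\mathcal E^{\rm obl}_n$ likewise for oblivious adversaries. Improving on Bousquet et al. (2021), Kale et al. (2026) and Aamand et al. (2026) achieved (1) for classes of size $M$ at the optimal rate. This gives
$$\mathcal E^{\rm obl}_n(\mathcal C,\eta)=O\big(\sqrt{\log M/n}\big).\tag{2}$$

Their analyses need independent samples. Analyses by uniform convergence, such as those of Yatracos's estimator and TURF, extend to adaptive corruption at a cost of $O(\eta)$. We ask whether the optimal constant, the square-root rate, and tolerance to adaptive corruption can be had together.

## 2 Contributions

**Lower Bounds:** They cannot. Theorem 8 gives a class of $M$ three-bin histograms whose excess risk has a cube-root rate. Together with our upper bound, it shows that for $\eta\le1/3$ and $C\le n\eta^2/\log M\le\sqrt M$,
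$$\sup_{|\mathcal C|\le M}\mathcal E_n(\mathcal C,\eta)=\Theta\Big(\Big(\frac{\eta\log M}{n}\Big)^{1/3}\Big).\tag{3}$$
The lower limit on $n$ is where this rate overtakes (2). Theorem 9 shows that $m$-dimensional Gaussians with identity covariance have excess risk $\Omega(\eta^{1/5}(m/n)^{2/5})$ in a similar range. Their oblivious excess risk is at most $\sqrt{m/n}$, up to a logarithmic factor.

**Upper Bounds:** Theorem 6 gives an estimator that, from any $\eta$-corruption and without knowing $\eta$, achieves with probability at least $2/3$
$$\mathrm{TV}(f^{\rm out},f)\le(2+\alpha)\,\mathrm{TV}(f,\mathcal C)+(1+\alpha)\eta+O(\Delta).\tag{4}$$
The variance term $\Delta$ is listed in the table below. In particular, factor 2 is attainable whenever $\mathrm{VC}(\mathcal C)$ is finite, which Bousquet et al. (2019) had raised as a question.

When $f\in\mathcal C$, the output is a distribution within $\eta+\epsilon$ of $f$, from which any number of independent samples can be drawn. Thus every procedure, for any task, that tolerates oblivious contamination $\eta+\epsilon$ can be run from $O((\epsilon^{-2}+\eta\epsilon^{-3})\log M)$ adaptively corrupted samples. In the range of (3), this conversion is optimal.

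**Exponents:** The *exponent* of a family of classes is the infimum of all $p\ge0$ such that (4) is achievable with $\Delta=\alpha^{-p}\sqrt{\mathrm{VC}(\mathcal C)/n}$, uniformly over the family and over $n,\eta,\alpha$.

| Classes | Variance term $\Delta$ | Exponent |
|---|---|---|
| Size at most $M$ | $\sqrt{\log M/(\alpha n)}$ | $1/2$ |
| VC dimension at most $V$ | $\sqrt{V\log(1/\alpha)/(\alpha n)}$ | $1/2$ |
| Three-bin histograms on $[0,1]^M$ | as above, $V=O(\log M)$ | $1/2$ |
| Gaussians $N(\cdot,I_m)$ | as above, $V=m+1$ | in $[1/4,1/2]$ |
| $\mathcal P_{t,d}$ | $\sqrt{t(d+1)\log^3(1/\alpha)/n}$ | $0$ |

**Relation to Earlier Work:** Blanc & Valiant (2024) showed that the two adversaries are equivalent up to a polynomial in the sample size and the logarithm of the domain size. Canonne et al. (2023) separated them for Gaussian mean testing. Lechner et al. (2025) separated them for learning a specially constructed infinite class under additive contamination.

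Our upper bound uses several earlier ideas. The reduction to (1) and its minimax dual are due to Bousquet et al. (2019). Pointwise weighted quantiles are central to Kale et al. (2026) and Aamand et al. (2026), and the former also smooth ranks by random comparisons to save time. Blanc (2026) obtains optimal constants for classification under adaptive noise by scoring each hypothesis with low-complexity tests that estimate the corruption it would require. Our scores follow that plan. The new ingredients are a chain of rank tests that yields the sharp exponent, and the lower bounds.

**Limitations:** Our results are statistical, and we claim no bound on running time. The lower bounds concern a coefficient of $\eta$ close to 1. They do not exclude a square-root rate with factor 2 on $\mathrm{TV}(f,\mathcal C)$ and a larger constant on $\eta$. The exact Gaussian exponent remains open.

## 3 Setup

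### 3.1 Notation and Definitions

Members of $\mathcal C$ are densities, defined at every point, with respect to a $\sigma$-finite measure $dx$. We assume that $\mathcal C$ is separable in TV, which is automatic on $\mathbb R^m$ and on countable domains. Estimators may output any distribution. We write $q(S)=\int_Sq$, and $q^n$ for the law of $n$ independent samples. The empirical distribution of $Y^n$ is $f^{\rm emp}_Y$. The constants $c$, $C$, and those in $O(\cdot)$ are absolute.

The upper bound covers three cases:

- **(a)** $|\mathcal C|\le M$, where $M\ge2$.
- **(b)** $\mathrm{VC}(\mathcal C)\le V$, where $V\ge1$.
- **(c)** The domain is a real interval, and each Yatracos set is a union of at most $D\ge1$ intervals.

The class $\mathcal P_{t,d}$ satisfies (c) with $D=2t(d+1)$. In case (c), $\mathrm{jmp}(S)$ denotes the number of times the indicator $1_S$ changes value.

### 3.2 Preliminaries

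**Lemma 2** (known). *Let $\mathcal G$ be a countable class of functions with $|g|\le1$ and $\int g^2q\le\sigma^2\le1$. For $Z^n\sim q^n$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\int gq-\frac1n\sum_ig(Z_i)\Big|=O\big(\sigma\sqrt{H/n}+H/n\big).$$
*One may take $H=\log(2|\mathcal G|)$. One may also take $H=v\log(A/\sigma)$, where $A\ge e$ and $v\ge1$, if $\mathcal G$ has an $L_2(P)$ cover of radius $\zeta$ and size at most $(A/\zeta)^v$ for every distribution $P$ and every $\zeta\in(0,1]$.*

The first form follows from Bernstein's inequality. The second is Corollary 5.1 of Chernozhukov et al. (2014). Indicators of sets of VC dimension $V\ge1$ satisfy the covering condition with $A=O(1)$ and $v=2V$ (Haussler, 1995).

We also use the following standard facts.

- Suppose a function of $n$ independent variables changes by at most $b$ when one variable changes. Then its variance is at most $nb^2/4$, and it exceeds its mean by $b\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$ (Boucheron et al., 2013).
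- Every $L_1$-bounded sequence has a subsequence whose Cesàro averages converge almost everywhere (Komlós, 1967).
- For $a>0$, we have $(x-a)_+\le x^2/(4a)$ and $(x-a)_+\le x^4/a^3$.
- If $g,g'$ are independent copies of a random density and $q>0$, the second-moment method (Ingster & Suslina, 2003) gives
$$1+4\,\mathrm{TV}(\mathbb E g^n,q^n)^2\le\mathbb E\Big(\int gg'/q\Big)^n.\tag{5}$$

## 4 A 2-Factor Estimator for Corrupted Samples

### 4.1 Intuition and Results

We give each $q\in\mathcal C$ a score that estimates, from below, the fraction of points that must have been altered if $q$ were the truth. We then output one density whose distance from every $q$ is at most roughly the score of $q$. By duality, it suffices to find such a density on average over each prior on $\mathcal C$.

For a given prior, the best density is a pointwise quantile. The set where $q$ exceeds this quantile witnesses its distance from $q$. That set is too complex for uniform convergence, so we approximate it by ranking $q$ among $k$ random members of the class. This loses a relative error of $O(1/\sqrt k)$, which suggests $k\approx\alpha^{-2}$. A union bound then gives the variance term $\sqrt{k\log M/n}$, and exponent 1.

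To halve the exponent, we use $k=4^\ell$ for successive $\ell$. Consecutive sets differ, on average, in mass only $O(2^{-\ell})$. Level $\ell$ therefore costs only $\sqrt{2^{-\ell}4^\ell\log M/n}$.

### 4.2 Chains of Rank Tests

Assume for now that $\mathcal C$ is countable. Fix $L\ge5$ and let $\kappa=1-9\cdot2^{-L}$. For $\ell\ge3$, let $\mathcal S_\ell$ consist of the sets
$$\Big\{x:\sum_{j=1}^{4^\ell}1_{A_j}(x)<b\Big\},\qquad b\in\{1,\ldots,4^\ell\},$$
where each $A_j$ is a Yatracos set or the complement of one. Let $\mathcal S_2=\{\emptyset\}$.

A *chain* is a sequence $\bar S=(S_2,\ldots,S_L)$ with $S_\ell\in\mathcal S_\ell$. Its *cost* for $q$ at level $\ell\ge3$ is
$$c_\ell(q,\bar S)=\max\Big\{1,\ 2^\ell q(S_\ell\triangle S_{\ell-1}),\ \frac{\mathrm{jmp}(S_\ell)+\mathrm{jmp}(S_{\ell-1})}{2^\ell D}\Big\},$$
where the last entry is present only in case (c). The next lemma, proved in Appendix A.1, shows that cheap chains witness nearly the whole distance.

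**Lemma 3.** *For every finitely supported prior $\mu$ on $\mathcal C$, there are a density $h$ and a random pair $(q,\bar S)$ with $q\sim\mu$ such that, for every distribution $\nu$ and all $3\le\ell\le L$,*
$$\mathbb E[q(S_L)-\nu(S_L)]\ge\kappa\,\mathbb E\,\mathrm{TV}(q,h)\qquad\text{and}\qquad\mathbb E\,c_\ell(q,\bar S)\le40.$$

### 4.3 Construction

Let $H_\ell$ equal $4^\ell\log M$, $\ell4^\ell V$, and $\ell2^\ell D$ in cases (a), (b), and (c), respectively. For a sufficiently large constant $C_0\ge1$, let
$$w_\ell=C_0\Big(\sqrt{2^{-\ell}H_\ell/n}+H_\ell/n\Big),\qquad w=\sum_{\ell=3}^Lw_\ell.$$
The *score* of $q$ is
$$\mathrm{sc}_q(Y^n)=\sup_{\bar S}\Big[q(S_L)-f^{\rm emp}_Y(S_L)-4\sum_{\ell=3}^Lw_\ell\,c_\ell(q,\bar S)\Big].$$
The next two lemmas, proved in Appendices A.2 and A.3, show that the scores are not too large and that one density meets all of them.

**Lemma 4.** *Fix any distribution $f$, any $q\in\mathcal C$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $X^n\sim f^n$, for all $\eta$ and all $\eta$-corruptions $Y^n$,*
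$$\mathrm{sc}_q(Y^n)\le\mathrm{TV}(f,q)+\eta+w+\sqrt{\log(1/\delta)/(2n)}.$$

**Lemma 5.** *For every $Y^n$, there is a density $f^{\rm out}$ such that for all $q\in\mathcal C$,*
$$\kappa\,\mathrm{TV}(f^{\rm out},q)\le\mathrm{sc}_q(Y^n)+161w.$$

Our estimator outputs any such density. Choosing $L$ as in Appendix A.4 yields the following.

**Theorem 6.** *Let $0<\alpha\le1/2$. In cases (a), (b), and (c), respectively, let*
$$\Delta=\sqrt{\frac{\log M}{\alpha n}},\qquad\sqrt{\frac{V\log(1/\alpha)}{\alpha n}},\qquad\sqrt{\frac{D\log^3(1/\alpha)}{n}}.$$
*There is an estimator, depending only on $\mathcal C,n,\alpha$, with the following property. For any distribution $f$, any $q\in\mathcal C$, and $\delta\in(0,1)$, with probability at least $1-\delta$ over $X^n\sim f^n$, for all $\eta\in[0,1]$ and all $\eta$-corruptions,*
$$\mathrm{TV}(f^{\rm out},q)\le(1+\alpha)\big(\mathrm{TV}(f,q)+\eta\big)+O\Big(\Delta+\sqrt{\log(1/\delta)/n}\Big).$$

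The triangle inequality gives (4). In case (a), taking $f=q$ and $\alpha=\min\{1/2,(\log M/(n\eta^2))^{1/3}\}$ gives, for all $n$ and $\eta$,
$$\mathcal E_n(\mathcal C,\eta)=O\Big((\eta\log M/n)^{1/3}+\sqrt{\log M/n}\Big).$$
This proves the upper bound in (3).

## 5 Lower Bounds

### 5.1 Intuition and Results

The adversary hides the truth $q_i$ in a list $F=(q_1,\ldots,q_k)$ by making the data look like a sample from a central distribution $g_F$. An oblivious adversary pays $\mathrm{TV}(q_i,g_F)$ for this. An adaptive adversary can choose the other members of $F$ to fit the random fluctuations of the sample. The clean data then already look like a sample from some $g_{F,i}$ that is closer to $g_F$, and only the remaining distance must be paid for.

**Lemma 7.** *Let $k$ be a multiple of 10 and let $F=(q_1,\ldots,q_k)$ be a random list of members of a class $\mathcal C$ on a Euclidean space. Let $g_F,g_{F,1},\ldots,g_{F,k}$ be densities determined by $F$. Suppose that $n\epsilon^2\ge10\eta$ and that, for all $F$ and $i$:*

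- **(A)** $\mathrm{TV}(g_{F,i},g_F)\le\eta-\epsilon$.
- **(B)** $\mathrm{TV}\big(\mathbb E[g_{F,i}^n\mid q_i],\,q_i^n\big)\le1/10$.
- **(C)** *Every distribution has average distance at least $\eta+\epsilon$ from any $k/10$ members of $F$.*

*Then for every estimator, some $q\in\mathcal C$ and some adaptive adversary cause error at least $\eta+\epsilon$ with probability at least $0.7$. In particular, $\mathcal E_n(\mathcal C,\eta)\ge\epsilon$.*

*Proof.* Consider an ideal experiment. Draw $F$ and an independent uniform index $I$. Then draw $n$ independent pairs $(X_j,Y_j)$ from a maximal coupling of $g_{F,I}$ and $g_F$.

Given $F$, the sequence $Y^n$ is independent of $I$. By (C), an estimate computed from $Y^n$ is closer than $\eta+\epsilon$ to $q_I$ with probability at most $1/10$. By (A) and Chebyshev's inequality, $X^n$ and $Y^n$ differ in more than $\eta n$ positions with probability at most $\eta/(n\epsilon^2)\le1/10$.

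In the real experiment, draw $(I,q_I)$ as before, and draw $X^n\sim q_I^n$. The adversary samples $Y^n$ from its ideal conditional law given $(I,q_I,X^n)$. It submits $Y^n$ if this is an $\eta$-corruption, and submits $X^n$ otherwise.

By (B), the two laws of $(I,q_I,X^n,Y^n)$ are within $1/10$. Hence the error is below $\eta+\epsilon$ with probability at most $3/10$. The same holds for some fixed value of $(I,q_I)$. ∎

### 5.2 Histograms

Let $\mathcal H_M$ be the class of densities on $[0,1]^M$ that depend on a single coordinate and are three-piece constant in it. Each of its Yatracos sets is determined by four axis-parallel cuts, so $\mathrm{VC}(\mathcal H_M)=O(\log M)$.

Our hard instances are low on one bin, high on another, and equal to 1 on a narrow middle bin. The center $g_F$ follows the majority of the list. On the middle bin of the truth, the adaptive adversary obtains this majority pattern without changing any point. Appendix B.1 gives the details.

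**Theorem 8.** *If $0<\eta\le1/3$ and $C\le n\eta^2/\log M\le\sqrt M$, then some $\mathcal C\subseteq\mathcal H_M$ of size $M$ satisfies*
$$\mathcal E_n(\mathcal C,\eta)\ge c\,(\eta\log M/n)^{1/3}.$$

### 5.3 Gaussians

Let $\mathcal N_m=\{N(\theta,I_m):\theta\in\mathbb R^m\}$. Here a thin slab plays the part of the middle bin. Appendix B.2 proves the next theorem.

**Theorem 9.** *There is a constant $\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $C\le n\eta^2/m\le m^{1/5}$, then*
$$\mathcal E_n(\mathcal N_m,\eta)\ge c\,\eta^{1/5}(m/n)^{2/5},\qquad\text{while}\qquad\mathcal E^{\rm obl}_n(\mathcal N_m,\eta)=O\Big(\sqrt{\tfrac mn\log\tfrac{n\eta^2}m}\Big).$$

The two theorems give the lower bounds on the exponents in Section 2. For histograms, put $\Lambda=n\eta^2/\log M$. The excess risk is at least $\epsilon=c\eta\Lambda^{-1/3}$, whereas $\sqrt{\log M/n}=\eta\Lambda^{-1/2}$. If (4) holds with exponent $p$, then taking $\alpha=\epsilon/(2\eta)$ forces $\Lambda^{p/3-1/2}=\Omega(\Lambda^{-1/3})$. Letting $\Lambda$ and $M$ grow gives $p\ge1/2$.

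For Gaussians, put $\Lambda=n\eta^2/m$. The same argument gives $\Lambda^{2p/5-1/2}=\Omega(\Lambda^{-2/5})$, so $p\ge1/4$.

## A Proofs for Section 4

### A.1 Proof of Lemma 3

**Ranks.** Draw $(q,\xi),(q_1,\xi_1),(q_2,\xi_2),\ldots$ independently from $\mu\times\mathrm{Unif}[0,1]$. Define the rank of $q$ at $x$ as
$$r(x)=\mu\{q':q'(x)>q(x)\}+\xi\,\mu\{q':q'(x)=q(x)\}.$$
Define $r_j(x)$ likewise from $(q_j,\xi_j)$. For each fixed $x$, these ranks are independent and uniform on $[0,1]$. Moreover, $q(x)=Q_x(r(x))$ almost surely, where $Q_x$ is the nonincreasing quantile function of $q(x)$ under $\mu$.

Let
$$\bar Q(u)=\int Q_x(u)\,dx,\qquad G(u)=\int_0^u(\bar Q(v)-1)\,dv.$$
The function $\bar Q$ is bounded and nonincreasing, and $\int_0^1\bar Q=1$. Hence $G$ is concave with $G(0)=G(1)=0$. It has a maximizer $\tau\in(0,1)$, at which $\bar Q(\tau-)\ge1\ge\bar Q(\tau+)$.

Let $h$ be a convex combination of $x\mapsto Q_x(\tau-)$ and $x\mapsto Q_x(\tau+)$ that integrates to 1. Then $Q_x(u)\ge h(x)$ for $u<\tau$, and $Q_x(u)\le h(x)$ for $u>\tau$. Therefore
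$$\mathbb E\,\mathrm{TV}(q,h)=\int\!\!\int_0^\tau(Q_x(u)-h(x))\,du\,dx=G(\tau)\le1.\tag{6}$$

**The chain.** For $\ell\ge3$, write $s=2^{-\ell}$ and $k=4^\ell$. Independently of everything else, draw $b_\ell$ uniformly from the integers $b$ with
$$\frac b{k+1}\in\begin{cases}[\tau+s,\tau+2s]&\text{if }\tau\le1/2,\\ [\tau-2s,\tau-s]&\text{if }\tau>1/2.\end{cases}$$
There are at least $2^\ell$ such integers, all in $\{1,\ldots,k\}$.

Let $A_j=\{q_j\ge q\}$ if $\xi_j<\xi$, and $A_j=\{q_j>q\}$ otherwise. Set
$$S_\ell=\Big\{x:\sum_{j\le k}1_{A_j}(x)<b_\ell\Big\}\in\mathcal S_\ell.$$
For fixed $x$, almost surely $x\in A_j$ exactly when $r_j(x)<r(x)$. Thus $x\in S_\ell$ exactly when $r(x)$ is below the $b_\ell$-th smallest of $r_1(x),\ldots,r_k(x)$. This order statistic is independent of $r(x)$, and its law does not depend on $x$.

Let $\beta$ have that law. Then $\Pr(x\in S_\ell)=\mathbb E\beta$ for every $x$, and $\mathbb E\,q(S_\ell)=\mathbb E\int_0^\beta\bar Q$. So for every distribution $\nu$,
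$$\mathbb E[q(S_\ell)-\nu(S_\ell)]=\mathbb E\,G(\beta).\tag{7}$$

**The loss.** By concavity,
$$G(\beta)\ge G(\tau)\Big(1-\frac{(\tau-\beta)_+}{\tau}-\frac{(\beta-\tau)_+}{1-\tau}\Big).$$
We bound the two fractions for $\tau\le1/2$. The other case follows by replacing $(\tau,\beta)$ with $(1-\tau,1-\beta)$.

Condition on $b_\ell$. Then $\beta$ has a Beta law with mean $a\in[\tau+s,\tau+2s]$ and variance $a(1-a)/(k+2)\le as^2$. Hence $\mathbb E|\beta-\tau|\le3s$, and the second fraction has mean at most $6s$.

For the first fraction, if $\tau\ge s$, then
$$\mathbb E(\tau-\beta)_+\le\mathbb E(a-\beta-s)_+\le as/4\le3\tau s.$$
If $\tau<s$, Chebyshev's inequality gives
$$\mathbb E(\tau-\beta)_+\le\tau\Pr(a-\beta\ge s)\le\tau a\le3\tau s.$$
In both cases,
$$\mathbb E\,G(\beta)\ge(1-9s)\,G(\tau).\tag{8}$$
Equations (6), (7), and (8) at $\ell=L$ prove the first claim.

**The cost.** Let $S_*=\{x:r(x)<\tau\}$. Then
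$$\mathbb E\,q(S_\ell\triangle S_*)=\mathbb E\Big|\int_\tau^\beta\bar Q\Big|\overset{(a)}\le\mathbb E|\beta-\tau|+\mathbb E[G(\tau)-G(\beta)]\overset{(b)}\le12s,$$
where $(a)$ holds because $\tau$ maximizes $G$, and $(b)$ uses (6) and (8). Thus $\mathbb E\,q(S_\ell\triangle S_{\ell-1})\le36\cdot2^{-\ell}$ for $\ell\ge4$. For $\ell=3$, this bound is trivial.

In case (c), the integer-valued step function $B=\sum_{j\le k}1_{A_j}$ has total variation at most $2kD$. This variation equals $\sum_b\mathrm{jmp}(\{B<b\})$. Since $b_\ell$ is uniform over at least $2^\ell$ values, $\mathbb E\,\mathrm{jmp}(S_\ell)\le2^{\ell+1}D$.

Bounding the maximum by the sum gives $\mathbb E\,c_\ell\le1+36+3=40$. ∎

### A.2 Proof of Lemma 4

First let $Z^n\sim q^n$. For a pair $(S_{\ell-1},S_\ell)$, write $g=1_{S_\ell}-1_{S_{\ell-1}}$ and
$$\mathrm{dev}(g)=\int gq-\frac1n\sum_ig(Z_i).$$
For $u\ge1$, let $W_\ell(u)$ be the supremum of $|\mathrm{dev}(g)|$ over pairs with $c_\ell\le u$, or 0 if there are none. We claim that
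$$\mathbb E\,W_\ell(u)\le u\,w_\ell.\tag{9}$$
To see this, apply Lemma 2 with $\sigma^2=\min\{1,u2^{-\ell}\}$, so that $\log(1/\sigma)=O(\ell)$.

- In case (a), $|\mathcal S_\ell|\le4^\ell(2M^2)^{4^\ell}$. Hence $H=O(H_\ell)$.
- In case (b), $g$ is determined by two thresholds and at most $2\cdot4^\ell$ sets $A_j$. Approximating each set within $\zeta/(2\cdot4^\ell)$ in $L_2(P)$ approximates $g$ within $\zeta$. Haussler's bound therefore gives $A=O(4^\ell)$ and $v=O(4^\ell V)$. Hence $H=O(H_\ell)$.
- In case (c), both sets have at most $u2^\ell D$ jumps, so they lie in a family of VC dimension $O(u2^\ell D)$. This gives $A=O(1)$ and $v=O(u2^\ell D)$. Hence $H=O(uH_\ell)$.

In each case, (9) follows for large enough $C_0$.

Changing one sample changes $W_\ell(u)$ by at most $2/n$, so its variance is at most $1/n\le w_\ell^2$. Group the pairs according to $c_\ell\in[2^{j-1},2^j]$ for $j\ge1$. Then
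$$\mathbb E\sup\big[\mathrm{dev}(g)-4w_\ell c_\ell\big]\le\sum_{j\ge1}\mathbb E\big(W_\ell(2^j)-2\cdot2^jw_\ell\big)_+\overset{(a)}\le\sum_{j\ge1}\frac{\mathrm{Var}\,W_\ell(2^j)}{4\cdot2^jw_\ell}\le w_\ell,$$
where $(a)$ uses (9) and $(x-a)_+\le x^2/(4a)$. Since $1_{S_L}$ is the sum of the differences along the chain, summing over $\ell$ gives $\mathbb E\,\mathrm{sc}_q(Z^n)\le w$.

Changing one sample changes the score by at most $1/n$. We use this three times. Coupling each $X_i$ maximally with $Z_i$ gives $\mathbb E\,\mathrm{sc}_q(X^n)\le w+\mathrm{TV}(f,q)$. Next, with probability at least $1-\delta$, the score $\mathrm{sc}_q(X^n)$ exceeds its mean by at most $\sqrt{\log(1/\delta)/(2n)}$. Finally, every $\eta$-corruption satisfies $\mathrm{sc}_q(Y^n)\le\mathrm{sc}_q(X^n)+\eta$. ∎

### A.3 Proof of Lemma 5

Fix $Y^n$. For any finitely supported $\mu$, Lemma 3 with $\nu=f^{\rm emp}_Y$ gives a density $h$ such that
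$$\mathbb E_{q\sim\mu}\big[\kappa\,\mathrm{TV}(q,h)-\mathrm{sc}_q(Y^n)\big]\le160w.$$
Enumerate $\mathcal C$. The bracket is convex in $h$, so the minimax theorem for finitely many convex functions applies. For each $N$, it gives a density $h_N$ such that the first $N$ members $q$ satisfy
$$\kappa\int(q-h_N)_+\le\mathrm{sc}_q(Y^n)+161w.$$

By Komlós's theorem, the Cesàro averages of a subsequence of $(h_N)$ converge almost everywhere to some $h\ge0$. Fatou's lemma gives $\int h\le1$. Together with convexity, it also shows that $h$ satisfies the last inequality for every $q\in\mathcal C$.

Add the missing mass to $h$ arbitrarily to obtain a density $f^{\rm out}$. Then $\mathrm{TV}(f^{\rm out},q)=\int(q-f^{\rm out})_+\le\int(q-h)_+$. ∎

### A.4 Proof of Theorem 6

We may replace $\mathcal C$ by a countable dense subclass, and $q$ by a member of it within distance $\Delta$.

Let $L_0=\lceil\log_2(18/\alpha)\rceil$. In all three cases,
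$$\sum_{\ell=3}^{L_0}\sqrt{2^{-\ell}H_\ell/n}=O(\Delta).\tag{10}$$
If $n<2^5H_5$, then $\Delta=\Omega(1)$ and there is nothing to prove. Otherwise, let $L$ be the largest integer in $[5,L_0]$ with $2^LH_L\le n$. For $\ell\le L$, we have $H_\ell/n\le\sqrt{2^{-\ell}H_\ell/n}$. Hence $w=O(\Delta)$.

Since $1/\kappa\le1+18\cdot2^{-L}$, Lemmas 4 and 5 give
$$\mathrm{TV}(f^{\rm out},q)\le(1+18\cdot2^{-L})\big(\mathrm{TV}(f,q)+\eta\big)+O\Big(\Delta+\sqrt{\log(1/\delta)/n}\Big).$$
This holds on the event of Lemma 4, whichever density is chosen in Lemma 5.

If $L=L_0$, then $18\cdot2^{-L}\le\alpha$. If $L<L_0$, then $2^{L+1}H_{L+1}>n$, so by (10),
$$2^{-(L+1)}<\sqrt{2^{-(L+1)}H_{L+1}/n}=O(\Delta).$$
In that case, the term $18\cdot2^{-L}(\mathrm{TV}(f,q)+\eta)$ is absorbed into $O(\Delta)$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 8

**Parameters.** Let $\Lambda=n\eta^2/\log M$, and let $k$ be the least multiple of 10 with $k^{3/2}\ge5000\Lambda$. Then $k=\Theta(\Lambda^{2/3})=O(M^{1/3})$. Since $M\ge\Lambda^2\ge C^2$, taking $C$ large makes both $k$ and $M$ large. In particular, we may assume $10^6\le k\le M$.

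Let $\omega=100/\sqrt k\le1/10$. Define $\theta$ and $\epsilon$ by
$$\eta=\theta\Big(\frac{1-\omega}2-\frac3{40\sqrt k}\Big),\qquad\epsilon=\frac\theta{40\sqrt k}.$$
Then $2\eta\le\theta\le2.5\eta<1$ and $\epsilon=\Theta(\eta\Lambda^{-1/3})$, which is the claimed rate. Also, $n\epsilon^2=\Theta(\Lambda^{1/3}\log M)\ge10$.

**The class.** Let $s:[0,1]\to\{-1,0,1\}$ equal $0$ on the central interval of length $\omega$, $-1$ to its left, and $1$ to its right. Let $\mathcal C$ consist of the densities $1+\theta s(x_a)$ for $a=1,\ldots,M$.

Fix $k$ disjoint blocks of $\lfloor M/k\rfloor$ coordinates. Draw $a_j$ uniformly from block $j$, independently over $j$. Write $s_j=s(x_{a_j})$ and $\Sigma=\sum_js_j$. With $\mathrm{sgn}(0)=0$, define
$$q_j=1+\theta s_j,\qquad g_F=1+\theta\,\mathrm{sgn}(\Sigma),\qquad g_{F,i}=q_i+\theta\,1\{s_i=0\}\,\mathrm{sgn}(\Sigma).$$
By symmetry, all of these are densities. Under the uniform law on the cube, the $s_j$ are independent and identically distributed. We check the three conditions of Lemma 7.

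**Condition (A).** Pointwise, $|g_{F,i}-g_F|=\theta(s_i^2-s_i\,\mathrm{sgn}\,\Sigma)$. By exchangeability,
$$\mathrm{TV}(g_{F,i},g_F)=\frac\theta2\Big(1-\omega-\frac{\mathbb E|\Sigma|}k\Big).$$
We have $\mathbb E\Sigma^2\ge k/2$ and $\mathbb E\Sigma^4\le3k^2$. Hölder's inequality then gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt k/5.$$
So the distance is at most $\theta(1-\omega)/2-\theta/(10\sqrt k)=\eta-\epsilon$.

**Condition (B).** Fix $a_i$. Let $F$ and $F'$ be two independent completions of the list, and let $N$ count the indices $j\ne i$ with $a_j=a'_j$. Write $\sigma_F=\mathrm{sgn}(\sum_{j\ne i}s_j)$. Since $q_i=1$ wherever $s_i=0$,
$$\int\frac{g_{F,i}\,g_{F',i}}{q_i}=1+\theta^2\omega\int\sigma_F\sigma_{F'}.$$
The function $\sigma_F$ has mean zero and is symmetric in $k-1$ independent variables. Let $\gamma_r$ be the total variance of the order-$r$ terms of its Hoeffding decomposition, so that $\sum_r\gamma_r\le1$. Only terms in the $N$ shared variables contribute to the last integral. Therefore
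$$0\le\int\sigma_F\sigma_{F'}=\sum_{r\ge1}\gamma_r\frac{\binom Nr}{\binom{k-1}r}\le\frac N{k-1}.$$
By the choice of $k$,
$$\frac{n\theta^2\omega}{k-1}\le\frac{1250\,\Lambda\log M}{k^{3/2}}\le\frac14\log M.$$
The variable $N$ is binomial with $k-1$ trials and success probability at most $2k/M$. So the right side of (5) is at most
$$\mathbb E\,M^{N/4}\le\exp\big(2k^2M^{-3/4}\big)=\exp\big(O(M^{-1/12})\big)\le1.04.$$
This proves (B).

**Condition (C).** Let $J$ be a set of $k'=k/10$ indices. Let $\Sigma_J=\sum_{j\in J}s_j$, and let $N_J$ count the $j\in J$ with $s_j=0$. For every real $y$,
$$\sum_{j\in J}|s_j-y|\ge\sum_{j\in J}|s_j|-(|\Sigma_J|-N_J)_+.$$
Indeed, the left side is minimized on $[-1,1]$, where it equals $\sum_{j\in J}|s_j|-y\Sigma_J+|y|N_J$. Next,
$$\mathbb E(|\Sigma_J|-N_J)_+\le\frac{\mathbb E(|\Sigma_J|+k'\omega-N_J)^2}{4k'\omega}\le\frac{2\,\mathbb E\Sigma_J^2+2\,\mathrm{Var}\,N_J}{4k'\omega}\le\frac1\omega.$$
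Given a distribution $h$, write the density of its absolutely continuous part as $1+\theta y(x)$. Integrating the pointwise bound gives
$$\frac1{k'}\sum_{j\in J}\mathrm{TV}(h,q_j)\ge\frac\theta2\Big(1-\omega-\frac1{k'\omega}\Big)=\frac{\theta(1-\omega)}2-\frac\theta{20\sqrt k}=\eta+\epsilon.$$
Lemma 7 completes the proof. ∎

### B.2 Proof of Theorem 9

All densities here are relative to $N(0,I_m)$, and $Z$ denotes a standard normal variable. Let $0<\theta\le1$, and let $k<m$ be a large multiple of 10. Both are fixed at the end.

Draw a uniformly random orthonormal system $v_1,\ldots,v_k$, and write $z_j=\langle v_j,x\rangle$. Let $\rho(z)=e^{\theta(z-\theta/2)}$. Then $q_j=\rho(z_j)$ is the density of $N(\theta v_j,I_m)$. Let
$$r_0=\mathbb E(\rho(Z)-1)_+=\Pr(|Z|\le\theta/2)\in[\theta/3,\theta/2].$$

**Condition (C).** Let $|J|=k'=k/10$. For $u\ge0$, let $p(u)=\Pr(\rho(Z)>u)$, and let $\hat p(u)$ be the fraction of $j\in J$ with $\rho(z_j)>u$. Define
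$$\Psi_x(u)=\frac1{k'}\sum_{j\in J}(\rho(z_j)-u)_++p(1)(u-1).$$
Consider any distribution, and let $h$ be the density of its absolutely continuous part. Since $\mathbb Eh\le1$, its average distance to the $q_j$, $j\in J$, is at least $\mathbb E\,\Psi_x(h(x))$.

We have $\mathbb E\,\Psi_x(1)=r_0$ and $\Psi_x'(u)=p(1)-\hat p(u)$ almost everywhere. Since $p$ is nonincreasing,
$$\min_{u\ge0}\Psi_x(u)\ge\Psi_x(1)-\int_0^\infty\big(|\hat p(u)-p(u)|-|p(u)-p(1)|\big)_+\,du.$$
Substitute $u=e^{\theta y}$, so that $du=\theta e^{\theta y}dy$ and $p(u)=\Pr(Z>y+\theta/2)$. Then $|p(u)-p(1)|\ge c\min\{|y|,1\}$. We bound the mean of the positive part in two ranges.

- For $|y|\le1$, the second and fourth moments of $\hat p-p$ bound it by $\min\{k'^{-1/2},\,Ck'^{-2}|y|^{-3}\}$. This has integral $O(1/k)$.
- For $|y|>1$, the second moment bounds it by $Cp(u)(1-p(u))/k'$. Gaussian tails make its integral against $e^{|y|}dy$ equal to $O(1/k)$.

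Hence, for an absolute constant $C_1>0$, the average distance is at least
$$r_0-C_1\theta/k.\tag{11}$$

**The central densities.** Let
$$\psi(z)=\mathrm{sgn}(z)\big(a\,1\{1<|z|\le2\}-1\{|z|>2\}\big),$$
where $a\approx0.29$ is chosen so that $\mathbb E[Z\psi(Z)]=0$. Then $\psi$ is odd and $|\psi|\le1$. Since $\psi(z)(\mathrm{sgn}\,z-z/2)\ge0$, with strict inequality for $|z|>2$, the constant $c_\psi=\mathbb E[\psi(Z)\,\mathrm{sgn}\,Z]$ is positive.

Fix $A=12C_1/c_\psi$ and a constant $B$ with $768A^3/B^2\le c_\psi/2$. Put $\lambda=A\theta/k$, $\omega=B/\sqrt k$, and $y_i=z_i-\theta/2$. Define
$$g_F=1+\lambda\sum_j\psi(z_j),\qquad g_{F,i}=q_i+\lambda\,1\{|y_i|\le\omega\}\sum_{j\ne i}\psi(z_j).$$
Assume $A\theta\le1/2$, $\omega\le1/2$, and $k\ge8A$. Then both functions are densities, because $q_i\ge e^{-1/2}>1/2$ on the slab $|y_i|\le\omega$.

**Condition (A).** We have $g_{F,i}-g_F=U-T$, where
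$$U=\rho(z_i)-1-\lambda\psi(z_i),\qquad T=\lambda\,1\{|y_i|>\omega\}\sum_{j\ne i}\psi(z_j).$$
Note that $|\rho(z_i)-1|\ge\frac\theta2\min\{|y_i|,1\}$. Wherever $\psi(z_i)\ne0$, this is at least $\theta/4\ge2\lambda$, and $y_i$ has the sign of $z_i$. Consequently $U$ has the sign of $y_i$, and
$$|U|\ge\tfrac\theta4\min\{|y_i|,1\},\qquad\mathbb E|U|=2r_0-c_\psi\lambda.$$
Now use the identity
$$|U-T|=|U|-T\,\mathrm{sgn}\,U+2\,(T\,\mathrm{sgn}\,U-|U|)_+.$$
Given $z_i$, the variable $T$ has mean zero and fourth moment at most $3\lambda^4k^2\,1\{|y_i|>\omega\}$. So the middle term has mean zero. The last term has mean at most
$$2\,\mathbb E\frac{T^4}{|U|^3}\le6\lambda^4k^2\Big(\frac4\theta\Big)^3\frac2{\omega^2}=\frac{768A^3}{B^2}\lambda\le\frac{c_\psi\lambda}2.$$
Therefore
$$\mathrm{TV}(g_{F,i},g_F)\le r_0-c_\psi\lambda/4=r_0-3C_1\theta/k.\tag{12}$$

**Condition (B).** Fix $v_i$. Let $(v_j)_{j\ne i}$ and $(v'_j)_{j\ne i}$ be independent uniform orthonormal systems in $v_i^\perp$, and let
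$$R^2=\sum_{j,j'\ne i}\langle v_j,v'_{j'}\rangle^2.$$
The Hermite coefficients of $\psi$ of degrees 0, 1, and 2 vanish. Hence $|\mathbb E\,\psi(z_j)\psi(z'_{j'})|\le|\langle v_j,v'_{j'}\rangle|^3$. Also, $\mathbb E[1\{|y_i|\le\omega\}/q_i]\le2\omega$, and $z_i$ is independent of all the other projections. It follows that
$$\int\frac{g_{F,i}\,g_{F',i}}{q_i}\le1+2\lambda^2\omega\min\{R^2,R^3\}.$$

We have $\mathbb ER^2=(k-1)^2/(m-1)\le k^2/m$. With one system fixed, $R$ is a 1-Lipschitz function, in Frobenius norm, of a uniform rotation in $SO(m-1)$. For $m\ge4$, such a function exceeds its mean by $u$ with probability at most $e^{-cmu^2}$ (Meckes, 2019, Theorem 5.17). Thus, for an absolute $c_0>0$,
$$\Pr(R\ge u)\le e^{-c_0mu^2}\qquad\text{for }u\ge2k/\sqrt m.$$
Suppose that
$$2n\lambda^2\omega\le c_0m/2\qquad\text{and}\qquad k\le m^{1/10}/2.\tag{13}$$
Use the bound $R^3$ when $R\le m^{-2/5}$. Otherwise, use $R^2$ and integrate the tail bound. The right side of (5) is then at most
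$$\exp\big(c_0m^{-1/5}/2\big)+2\exp\big(-c_0m^{1/5}/2\big).$$
This is at most $1.04$ for large $m$, which proves (B).

**Parameters.** Let $\Lambda=n\eta^2/m$ and $\eta_0\le\min\{1/4,1/(8A)\}$. Let $k$ be the least multiple of 10 with $k^{5/2}\ge64A^2B\Lambda/c_0$. Then $k=\Theta(\Lambda^{2/5})=O(m^{2/25})$.

Since $m\ge\Lambda^5\ge C^5$, a large $C$ ensures all the size requirements above, the second part of (13), and $k\ge24C_1$. The continuous function $\theta\mapsto r_0-2C_1\theta/k$ then lies between $\theta/4$ and $\theta/2$. It therefore equals $\eta$ for some $\theta\in[2\eta,4\eta]$. For this $\theta$, we have $A\theta\le1/2$ and
$$2n\lambda^2\omega\le32A^2B\Lambda m\,k^{-5/2}\le c_0m/2,$$
which is the first part of (13).

Set $\epsilon=C_1\theta/k$. Then (11) is condition (C), and (12) is condition (A). Also, $n\epsilon^2=\Theta(m\Lambda^{1/5})\ge10$. Lemma 7 gives
$$\mathcal E_n(\mathcal N_m,\eta)\ge\epsilon=\Theta(\eta\Lambda^{-2/5})=\Theta\big(\eta^{1/5}(m/n)^{2/5}\big).$$

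**The oblivious bound.** The Yatracos sets of $\mathcal N_m$ are halfspaces. For small $\eta_0$, Yatracos's estimator on half of the samples therefore locates the mean within Euclidean distance $O(\eta)$, with probability at least $0.9$. The resulting ball has a $\sqrt{m/n}$-net of log-size $O(m\log\Lambda)$. The sampled distribution is within $\eta+\sqrt{m/n}$ of a Gaussian centered at a net point. Applying (2) to the net, with the other half of the samples and confidence $0.9$, gives excess $O(\sqrt{m\log\Lambda/n})$. ∎
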